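# Mixing times and cutoff for the Markov chain approximation to the mean of a Dirichlet process

Claude

*Autonomous unpublished manuscript*

The law $\mathcal M_\alpha$ of the mean of a Dirichlet process with parameter $\alpha=a\alpha_0$ is invariant for the Feigin–Tweedie chain, which is known to be geometrically ergodic when $\alpha_0$ has finite expectation. We determine how its convergence in total variation depends on the total mass $a$, as $a\to\infty$. For every non-degenerate $\alpha_0$ with finite expectation $m$, and every fixed initial value other than $m$, the distance from $\mathcal M_\alpha$ is described by one explicit function, up to an arbitrarily small additive error and a shift of $O(a)$ steps. This gives a necessary and sufficient condition for cutoff. It also shows that the mixing time from such a value grows faster than $a$, and equals $\frac12a\log a+O(a)$ exactly when the variance is finite. If the variance is finite, or more generally if a translate of $\alpha_0$ is attracted without centring to a non-degenerate strictly stable law, we find the distance with a relative error that vanishes as $a\to\infty$, uniformly in the number of steps and in the initial value.

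*Keywords:* cutoff; Dirichlet process; Markov chain Monte Carlo; mean functional; mixing time; stable law

## 1. Introduction

This paper is concerned with the number of steps that the Markov chain of Feigin and Tweedie (1989) needs to approach the law of the mean of a Dirichlet process. We obtain matching upper and lower estimates as the total mass grows.

Let $\alpha=a\alpha_0$, where $a>0$ and $\alpha_0$ is a probability measure on $\mathbb R$. Throughout, $\alpha_0$ is not a point mass and
$$\int\log(1+|y|)\,\alpha_0(\mathrm dy)<\infty.\tag{1}$$
The mean $\Gamma_\alpha$ of a Dirichlet process with parameter $\alpha$ then exists, and we call its law $\mathcal M_\alpha$. With independent variables $X_n\sim\alpha_0$ and $Y_n\sim Beta(a,1)$, the chain
$$\Gamma_n=(1-Y_n)X_n+Y_n\Gamma_{n-1},\qquad n\ge1,\tag{2}$$
has invariant law $\mathcal M_\alpha$. Write $P^n(x,\cdot)$ for its transition probabilities, and put
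$$d_n(x)=\|P^n(x,\cdot)-\mathcal M_\alpha\|=\sup_A|P^n(x,A)-\mathcal M_\alpha(A)|,\qquad \rho=\frac a{a+1}.$$

Guglielmi and Tweedie (2001, Theorem 1) proved that the chain is Harris ergodic under (1), geometrically ergodic if $\mathrm E|X_1|<\infty$, and uniformly ergodic on a bounded interval containing the support of $\alpha$, if there is one. Their numerical bounds deteriorate quickly with $a$: for $\alpha=50\,U(0,1)$ they call for more than $10^{14}$ steps. They also remarked that the effort seems to be superlinear in $a$. The dependence on $a$ matters in practice, since every observation adds one to the total mass of a posterior Dirichlet process.

Our first aim is to describe this dependence under the same hypothesis, that $m=\mathrm EX_1$ is finite. Define
$$\Lambda_a(t)=\frac a2\int\log\Big(1+\frac{e^{2t}(y-m)^2}{a^2}\Big)\alpha_0(\mathrm dy),\qquad t\in\mathbb R.\tag{3}$$
For fixed $\alpha_0$, fixed $x\ne m$ and large $a$, we show that $d_n(x)$ equals $\exp\{-\Lambda_a(n/a+O(1))\}$ up to an arbitrarily small additive error. This proves the superlinear growth and decides when there is cutoff.

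Our second aim is to find $d_n(x)$ with a small *relative* error. For instance, if $\alpha_0$ has finite variance $\sigma^2$, $x\neq m$ is fixed and $\Phi$ is the standard normal distribution function, then
$$\sup_{n\ge1}\left|\frac{d_n(x)}{2\Phi\big(\sqrt a\,|x-m|\rho^n/(2\sigma)\big)-1}-1\right|\to0,\qquad a\to\infty.$$
One formula thus gives both the cutoff profile and the subsequent geometric decay, with its constant. No density is required of $\alpha_0$. We derive the formula from a result for stable domains of attraction that is also uniform in $x$.

Several authors have taken the results of Guglielmi and Tweedie further. Jarner and Tweedie (2002) showed that geometric ergodicity is equivalent to the existence of some polynomial moment of $\alpha_0$, and related polynomial ergodicity to logarithmic moments. Favaro *et al.* (2012) proved geometric ergodicity for a wider family of chains. The closest quantitative work is that of Roberts and Rosenthal (2002), who introduced one-shot coupling and used it to obtain upper bounds for (2). Our inequality (6) builds on their idea of letting two copies contract and then absorbing the remaining gap in the noise. We absorb the gap in many steps at once, which is what produces the correct dependence on $a$.

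Cutoff has been established for Ornstein–Uhlenbeck processes by Lachaud (2005) and, for small Lévy noise, by Barrera and Pardo (2020). Profiles given by the distance between a law and its translates are familiar from that literature. Here the shape of the noise, as well as its size, changes with $a$, and cutoff can fail. We know of no earlier determination of the mixing time of (2) as a function of $a$, and of no earlier cutoff criterion or uniform relative approximation for this chain.

Section 2 contains the theorem for finite expectation, and Section 3 the smoothing inequality on which it rests. The relative approximations are proved in Section 4, and examples follow in Section 5.

## 2. The chain and its mixing time

The distance $d_n(x)$ is non-increasing in $n$. For $0<\varepsilon<1$ the *mixing time* is
$$n_\varepsilon(x)=\min\{n:d_n(x)\le\varepsilon\}.$$
There is *cutoff* from $x$ if $n_\varepsilon(x)/n_{1-\varepsilon}(x)\to1$ as $a\to\infty$, for every $\varepsilon$. We write $\mathcal L$ for the law of a random variable, and $c,C$ for positive constants that may change from line to line.

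Let $R_0=1$ and
$$R_k=Y_1\cdots Y_k=e^{-T_k},\qquad p_k=R_{k-1}-R_k,\qquad S_n=\sum_{k\le n}p_kX_k.$$
The $T_k$ are the arrival times of a Poisson process of rate $a$, so $\mathrm ER_n^b=(a/(a+b))^n$ for $b\ge0$. Let $\Gamma'\sim\mathcal M_\alpha$ be independent of all the $X_k$ and $Y_k$. Reversing the order of the first $n$ pairs in (2), and using invariance, we have
$$P^n(x,\cdot)=\mathcal L(S_n+R_nx),\qquad\mathcal M_\alpha=\mathcal L(S_n+R_n\Gamma').\tag{4}$$
With $N=\lfloor n/2\rfloor$, define
$$L_j=T_{2j}-T_{2j-2},\quad D_j=X_{2j}-X_{2j-1},\quad W_j=L_jR_{2j}|D_j|,\quad V_n=\sum_{j=1}^NW_j^2.\tag{5}$$
In Section 3 we prove that, for all $\alpha$, $n$ and $x$,
$$d_n(x)\le\mathrm E\min\big\{1,\ \sqrt2\,R_n|x-\Gamma'|\,V_n^{-1/2}\big\},\tag{6}$$
where the minimum is taken to be 1 if $V_n=0$.

The function $\Lambda_a$ in (3) is continuous and increases strictly from $0$ to $\infty$. We denote its inverse by $t_a$.

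**Theorem 1.** *Suppose that $\mathrm E|X_1|<\infty$, and let $m=\mathrm EX_1$.*

*(i) Choose $\delta>0$ with $\kappa=P(|X_1-X_2|\ge\delta)>0$. For all $a>0$, all $x$, and all $n$ such that $M=\lfloor n/2\rfloor-\lfloor a/4\rfloor\ge0$,*
$$d_n(x)\le(1-\kappa)^M+\frac{\sqrt{8ea\kappa}}\delta\,\mathrm E|x-\Gamma_\alpha|\ \rho^n\sum_{j=1}^M(1-\kappa)^{j-1}\rho^{-2j}.\tag{7}$$
*If $\rho^2>1-\kappa$, the sum is at most $1/(\rho^2+\kappa-1)$.*

*In the remaining parts, $\alpha_0$ and $x\ne m$ are fixed and $a\to\infty$.*

*(ii) For every $\eta>0$ there are $K$ and $a_0$ such that, for all $a\ge a_0$ and $n\ge0$,*
$$e^{-\Lambda_a(n/a+K)}-\eta\ \le\ d_n(x)\ \le\ e^{-\Lambda_a(n/a-K)}+\eta.\tag{8}$$

*(iii) For every $\varepsilon\in(0,1)$, $n_\varepsilon(x)/a\to\infty$. The difference $n_\varepsilon(x)/a-\frac12\log a$ is bounded if $\alpha_0$ has finite variance, and tends to $-\infty$ otherwise.*

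*(iv) There is cutoff from $x$ if and only if $t_a(\lambda)/t_a(1)\to1$ for every $\lambda>0$.*

**Proof.** (i) Let $I\subset\{1,\dots,N\}$ be a non-empty set, determined by the $X_k$, on which $|D_j|\ge\delta$. The quadratic mean dominates the harmonic mean, so
$$V_n^{-1/2}\le|I|^{-3/2}\sum_{j\in I}W_j^{-1}.$$
Since $R_n/R_{2j}$ is independent of $L_j$ and $\mathrm EL_j^{-1}=a$, it follows that
$$\mathrm E[R_nV_n^{-1/2}\mid X_1,X_2,\dots]\le a\delta^{-1}|I|^{-1/2}\rho^{\,n-2\max I}.$$
Let $k=\lfloor a/4\rfloor$, and let $J$ be the first index with $|D_J|\ge\delta$. On $\{J=j\}$, $j\le M$, take $I=\{i\in[j,j+k]:|D_i|\ge\delta\}$. Then $|I|-1$ is conditionally binomial with parameters $(k,\kappa)$, whence
$$\mathrm E[|I|^{-1/2}\mid J=j]\le\{(k+1)\kappa\}^{-1/2}\le2(a\kappa)^{-1/2}.$$
Also $\rho^{-2k}\le e^{1/2}$ and $P(J=j)=\kappa(1-\kappa)^{j-1}$. Insert these estimates in (6), bounding the minimum by 1 on $\{J>M\}$. This gives (7).

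(ii) Write $\bar X_k=X_k-m$ and $\sigma^2=\mathrm E\bar X_1^2\in(0,\infty]$. For fixed $t$,
$$\Lambda_a(t)\to0,\qquad\Lambda_a(\tfrac12\log a+t)\to\tfrac12e^{2t}\sigma^2.\tag{9}$$
The first limit follows by dominated convergence from $\log(1+y^2)\le2|y|$, and the second by monotone convergence.

Note that $\mathrm E|x-\Gamma_\alpha|\le|x|+\mathrm E|X_1|$. By (7) and (9) we can therefore choose $K_0$ so that, for large $a$, both $d_n(x)$ and $e^{-\Lambda_a(n/a)}$ are at most $\eta$ whenever $n/a\ge\frac12\log a+K_0$. In that range (8) holds for any $K\ge0$. We may thus assume that
$$t:=n/a\le\tfrac12\log a+K_0,$$
and all limits below are uniform over such $n$. We have $e^t=O(\sqrt a)$, and Kolmogorov's inequality gives $\max_{k\le n}|T_k-k/a|\to0$ in probability.

For the lower bound we use the identity of Cifarelli and Regazzini (1990) in its gamma process form (see James 2005). It states that, if $\gamma\sim Gamma(a,1)$ is independent of $\Gamma_\alpha$, then
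$$\mathrm E\exp\{iu(\gamma/a)(\Gamma_\alpha-m)\}=\exp\{-a\,\mathrm E\log(1-iu\bar X_1/a)\},\qquad u\in\mathbb R.\tag{10}$$
For fixed $u$ the right-hand side tends to 1, by dominated convergence. Hence $\Gamma_\alpha\to m$ in probability.

Now take $u=\pi e^t/|x-m|$. Then $uR_n(x-\Gamma')\to\pm\pi$ in probability, so the characteristic functions of the two laws in (4), evaluated at $u$, have sum $o(1)$. Their difference is at most $2d_n(x)$ in modulus, and therefore
$$d_n(x)\ge|\mathrm Ee^{iu(\Gamma_\alpha-m)}|-o(1).$$
Since $u=O(\sqrt a)$, the product $u(\gamma/a-1)(\Gamma_\alpha-m)$ tends to zero in probability. The modulus of (10) is $e^{-\Lambda_a(\log u)}$. This proves the lower bound in (8) for any $K\ge\max\{0,\log(\pi/|x-m|)\}$.

For the upper bound, let $f(y)=y^2/(1+y^2)$ and $0<\eta<1$. The law of $aL_1$ does not depend on $a$. We claim that there are $K_1$ and $v_0>0$ such that
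$$\mathrm E\big[1-\exp\{-K_1^2v^2(aL_1)^2D_1^2\}\big]\ge2(1-\eta)^2\,\mathrm Ef(v\bar X_1),\qquad0<v\le v_0.\tag{11}$$
Choose $l>0$ with $P(aL_1\ge l)\ge1-\eta$, and put $K_2=K_1l$. As $1-e^{-y^2}\ge f(y)$, the left-hand side of (11) is at least $(1-\eta)\mathrm Ef(K_2vD_1)$. Choose $y_0$ so large that
$$P(|\bar X_1|\le y_0)\ge1-\eta,\qquad b:=\mathrm E[D_1^2;\ |\bar X_1|,|\bar X_2|\le2y_0]>0.$$
Take $K_1$ so that $K_2\ge2$ and $K_2^2b\ge16y_0^2$, and let $v_0=1/(4K_2y_0)$.

On $\{|\bar X_1|,|\bar X_2|\le2y_0\}$ we have $|K_2vD_1|\le1$. This event contributes to $\mathrm Ef(K_2vD_1)$ at least
$$\tfrac12K_2^2v^2b\ge8v^2y_0^2\ge2\,\mathrm E[f(v\bar X_1);|\bar X_1|\le2y_0].$$
On $\{|\bar X_1|>2y_0,|\bar X_2|\le y_0\}$ we have $K_2|D_1|\ge|\bar X_1|$. This event, and the one with the indices exchanged, each contribute at least $(1-\eta)\mathrm E[f(v\bar X_1);|\bar X_1|>2y_0]$. The three events are disjoint, so (11) follows.

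Let $H=2|x-m|/\eta$. Since $e^tR_n|x-\Gamma'|\to|x-m|$ in probability, (6) gives
$$d_n(x)\le P(V_n\le H^2e^{-2t})+\eta+o(1).$$
Choose $K\ge0$ with $K_1^2e^{2-2K}H^2\le\eta$, and set $v_j=e^{t-K-2j/a}/a$. For large $a$ all the $v_j$ are below $v_0$. If $V_n\le H^2e^{-2t}$ and $\max_{k\le n}|T_k-k/a|\le1$, then
$$\sum_{j\le N}K_1^2v_j^2(aL_j)^2D_j^2\le\eta.$$
The summands are independent, so Markov's inequality and (11) yield
$$P(V_n\le H^2e^{-2t})\le\exp\Big\{\eta-2(1-\eta)^2\sum_{j\le N}\mathrm Ef(v_j\bar X_1)\Big\}+o(1).$$
The derivative $\Lambda_a'(z)=a\mathrm Ef(e^z\bar X_1/a)$ is increasing. Comparing the sum with an integral, we obtain, for $a\ge2$,
$$2\sum_{j\le N}\mathrm Ef(v_j\bar X_1)\ge\Lambda_a(t-K-2/a)-\Lambda_a(t-K-2(N+1)/a)\ge\Lambda_a(t-K-1)-\Lambda_a(0).$$
Finally, $\Lambda_a(0)\to0$, and $\sup_{\lambda\ge0}\{e^{\eta-(1-\eta)^2\lambda}-e^{-\lambda}\}\to0$ as $\eta\to0$. After renaming $\eta$ and $K$, this is the upper bound in (8).

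(iii) If $0<\lambda<\log(1/\varepsilon)<\lambda'$, then (8), with $\eta$ small, gives
$$t_a(\lambda)-O(1)\le n_\varepsilon(x)/a\le t_a(\lambda')+O(1).\tag{12}$$
By (9), for every $\lambda>0$ we have $t_a(\lambda)\to\infty$ and $t_a(\lambda)-\frac12\log a\to\frac12\log(2\lambda/\sigma^2)$. The last limit is $-\infty$ when $\sigma=\infty$.

(iv) Sufficiency follows from (12), because $t_a(1)\to\infty$. Conversely, suppose that there is cutoff, and let $0<\lambda<\lambda'$. Choose $\varepsilon$ with $\log(1/\varepsilon)>\lambda'$ and $-\log(1-\varepsilon)<\lambda$. By (12),
$$1\le\frac{t_a(\lambda')}{t_a(\lambda)}\le(1+o(1))\frac{n_\varepsilon(x)}{n_{1-\varepsilon}(x)}\to1.\qquad\square$$

**Remark.** For fixed $\alpha$, the right-hand side of (7) is at most $C(1+|x|)(1+n)\max(\rho,\sqrt{1-\kappa})^n$. Thus (i) contains the geometric and uniform ergodicity proved by Guglielmi and Tweedie (2001). Theorem 3 will show that its factor $\sqrt a\,\rho^n$ has the correct order for large $a$ when the variance is finite and $x\ne m$. The criterion in (iv) does not involve $x$, and Example 4 shows that it can fail.

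## 3. The structure of the conditional densities

We now prove (6). Summation by parts gives
$$S_n=X_1-R_nX_n+\sum_{k=1}^{n-1}R_k(X_{k+1}-X_k).\tag{13}$$
Let $\mathcal G$ be generated by $X_1,\dots,X_n$, by $T_2,T_4,\dots,T_{2N}$, and by $T_n$. Given $\mathcal G$, the times $T_{2j-1}$, $j\le N$, are independent and uniform on $(T_{2j-2},T_{2j})$. By (13), $S_n$ is then a constant plus the sum of the independent variables $R_{2j-1}D_j$, $j\le N$.

We use the theorem of Ball (1986) on sections of the cube, in the following form. A sum of independent uniform variables on intervals of lengths $\lambda_j$ has a density bounded by $\sqrt2(\sum\lambda_j^2)^{-1/2}$. The method of the next lemma is known: see Bobkov and Chistyakov (2012) for the use of Ball's theorem, and Bobkov *et al.* (2014) for mixtures of uniform densities.

**Lemma 1.** *Let $I\subset\{1,\dots,N\}$. On the event $\sum_{j\in I}W_j^2>0$, the conditional law of $\sum_{j\in I}R_{2j-1}D_j$ given $\mathcal G$ has a density whose variation on $\mathbb R$ is at most $2\sqrt2(\sum_{j\in I}W_j^2)^{-1/2}$.*

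**Proof.** Work conditionally on $\mathcal G$, and discard the terms with $D_j=0$. The density of $R_{2j-1}$ is $1/(L_jr)$ on $(R_{2j},R_{2j-2})$. After a translation and possibly a reflection, $R_{2j-1}D_j$ therefore has a non-increasing density on $(0,\infty)$ with supremum $1/W_j$. Such a density is a mixture of uniform densities on $(0,\lambda_j)$, with $\mathrm E\lambda_j^{-1}=1/W_j$. We take the $\lambda_j$ to be independent.

Given the $\lambda_j$, the density of the sum is log-concave, so its variation is twice its maximum. By Ball's theorem, the variation of the mixture is at most $2\sqrt2\,\mathrm E(\sum\lambda_j^2)^{-1/2}$. The function $(y_j)\mapsto(\sum y_j^{-2})^{-1/2}$ is concave on the positive orthant. Jensen's inequality with $y_j=1/\lambda_j$ completes the proof. $\square$

If a density has variation $b$, then a translation by $y$ moves the law by at most $b|y|/2$ in total variation distance. Given $\mathcal G$ and $\Gamma'$, the two variables in (4) differ by the constant $R_n(x-\Gamma')$. Lemma 1 with $I=\{1,\dots,N\}$ now gives (6).

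## 4. Uniform asymptotics

### 4.1. Assumptions and preliminary estimates

In this section the expectation need not be finite. We assume instead that, for some real $m$ and $\beta$,
$$\chi(v):=1-\mathrm Ee^{iv(X_1-m)}=(1-i\beta+o(1))\,\ell(v),\qquad v\downarrow0,\tag{14}$$
where $\ell>0$ is regularly varying at zero with index $s\in(0,2]$. The suitably scaled partial sums of the $X_k-m$ then converge to the strictly stable variable $Z$ with
$$\mathrm Ee^{iuZ}=e^{-\psi(u)},\qquad\psi(u)=|u|^s(1-i\beta\operatorname{sgn}u).$$
Condition (14) implies (1). It holds for laws with finite variance, for Cauchy laws, and in every stable domain of attraction with $s\ne1$ (see Ibragimov and Linnik 1971, Section 2.6). When $s>1$, $m$ is the mean. We allow $\alpha_0$ and $m$ to vary with $a$, provided that $\ell$ and $\beta$ are fixed and the $o(1)$ in (14) is uniform.

We may take $\ell$ to be continuous and strictly increasing on $(0,\infty)$, and proportional to $v^s$ for large $v$. Potter's bounds (Bingham *et al.* 1987, Theorem 1.5.6) then give, for all $v,y>0$,
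$$c\min(y^{3s/4},y^{5s/4})\le\ell(vy)/\ell(v)\le C\max(y^{3s/4},y^{5s/4}).\tag{15}$$
Put $F(y)=y^{s/2}+y^{3s/2}$. From (14), (15) and the locally uniform convergence of $\ell(vy)/\ell(v)$ to $y^s$, we obtain
$$|\chi(vy)|\le C\ell(v)F(|y|),\qquad\lim_{v\downarrow0}\ \sup_{y>0}\frac{|\chi(uvy)/\ell(v)-\psi(u)y^s|}{F(y)}=0.\tag{16}$$
The first relation holds for all $v>0$ and real $y$, and the second for each fixed $u$.

With $c_s=\int_0^\infty y^{s-1}e^{-y}\mathrm dy$, define $q$, $w$ and $h$, all depending on $a$, by
$$c_s\,a\,\ell(q)=1,\qquad w=\frac1{aq},\qquad h(r)=\frac{\ell(rq)}{\ell(q)},\quad0<r\le1.\tag{17}$$
Then $q\to0$, $w=a^{1/s-1+o(1)}$ and $cr^3\le h(r)\le Cr^{s/2}$. Set
$$U_n=w^{-1}\sum_{k\le n}p_k(X_k-m),\qquad1\le n\le\infty.$$
By the series representation of Sethuraman (1994), $U_\infty$ has the law of $(\Gamma_\alpha-m)/w$.

For a function or signed measure $k$, let $\|k\|_{(j)}$ be the sum of the total masses of $|k|,|k'|,\dots,|k^{(j)}|$, with derivatives in the sense of distributions. In particular, $\|\cdot\|_{(0)}$ is the $L^1$ norm.

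Let $g_\lambda$ be the density of $\lambda^{1/s}Z$, and $g=g_1$. It is smooth, and it is unimodal (Yamazato 1978). Since $g$ is the $j$-fold convolution of $g_{1/j}$, all its derivatives are integrable. By unimodality, so is $\dot g(z):=-(zg(z))'/s$, whose Fourier transform is $-\psi e^{-\psi}$. Scaling therefore gives, as $b\downarrow0$,
$$\|g_{1-b}-g\|_{(1)}\to0,\qquad\|g_{1-b}-g+b\dot g\|_{(0)}=o(b).\tag{18}$$

**Lemma 2.** *Assume (14), and let $a\to\infty$.*

*(i) If $1\le n\le\infty$ and $n/a\to t_\infty\in[0,\infty]$, then $U_n$ converges in law to $(1-e^{-st_\infty})^{1/s}Z$. If moreover $n$ is finite, $n\to\infty$ and $a\tau/n\to1$, the same holds conditionally on $T_n=\tau$.*

*(ii) Let $\nu_r=\{\mathcal L(rU_\infty)-\delta_0\}/h(r)$. Then $\|\nu_r*k\|_{(0)}\le C\|k\|_{(2)}$ for all $k$, all $a\ge1$ and all $r\in(0,1]$. If $r\to0$ as $a\to\infty$, then $\|\nu_r*g-\dot g\|_{(0)}\to0$.*

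**Proof.** (i) Let $\omega_k$ be independent standard exponential variables, independent of the $X_k$, with partial sums $G_k$. We can write $T_k=\vartheta G_k/a$ for $k\le n$, where $\vartheta=1$ in the unconditional case and $\vartheta=a\tau/G_n$ in the conditional case. In both cases $\vartheta\to1$ in probability. On $\{\frac12\le\vartheta\le2\}$,
$$ap_k\le y_k:=2\omega_ke^{-G_{k-1}/(2a)}.$$
Since $F(y_k)\le F(2\omega_k)e^{-sG_{k-1}/(4a)}$, we have $\mathrm EF(y_k)^2\le Ce^{-ck/a}$ for $a\ge1$. Hence $\Sigma:=a^{-1}\sum_kF(y_k)$ is bounded in $L^2$, and its terms with $k>Ka$ have total expectation at most $Ce^{-cK}$.

Uniformly in $k\le\min(n,Ka)$, the ratio $ap_k/(\omega_ke^{-k/a})$ tends to 1 in probability. The law of large numbers thus gives
$$\frac1a\sum_{k\le n}(ap_k)^s\to\mathrm E\omega_1^s\int_0^{t_\infty}e^{-sz}\mathrm dz=c_s(1-e^{-st_\infty})\quad\text{in probability}.\tag{19}$$
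Given the weights, the characteristic function of $U_n$ at $u$ is $\prod_{k\le n}(1-\chi_k)$, where $\chi_k=\chi(uq\,ap_k)$. By (16), (17) and (19), $\sum\chi_k\to(1-e^{-st_\infty})\psi(u)$ and $\sum|\chi_k|^2\to0$ in probability. The product differs from $\exp(-\sum\chi_k)$ by at most $\sum|\chi_k|^2$, so (i) follows by bounded convergence.

(ii) Now let $\chi_k=\chi(urq\,ap_k)$. By (16), $\sum|\chi_k|\le Ch(r)F(|u|)\Sigma$. Moreover,
$$\Big|1-\prod(1-\chi_k)\Big|\le\sum|\chi_k|,\qquad\Big|1-\prod(1-\chi_k)-\sum\chi_k\Big|\le\Big(\sum|\chi_k|\Big)^2.$$
Take expectations, and use (16) with $v=rq$, (19) with $n=\infty$, and the $L^2$ bound on $\Sigma$. The Fourier transform of $\nu_r$ then satisfies
$$|\hat\nu_r(u)|\le CF(|u|),\qquad\hat\nu_r(u)\to-\psi(u)\quad\text{as }a\to\infty,\ r\to0.\tag{20}$$
Write $\mu=\mathcal L(rU_\infty)$. Integrating the real part of $1-\hat\mu$ over $(0,1)$ and $(0,2/b)$, and evaluating its imaginary part at 1, we find that, for $b\ge1$,
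$$\int\min(1,y^2)\,\mu(\mathrm dy)+\Big|\int\sin y\,\mu(\mathrm dy)\Big|\le Ch(r),\qquad\mu(|y|>b)\le Ch(r)b^{-s/2}.$$
The function $z\mapsto k(z-y)-k(z)+k'(z)\sin y$ has $L^1$ norm at most $C\min(1,y^2)\|k\|_{(2)}$. Integration with respect to $\mu$ proves the first claim.

By (20) and Fourier inversion, $\nu_r*g\to\dot g$ uniformly. The preceding expansion with $k=g$, split according to whether $|y|>b$, gives, for $b'>b$,
$$\int_{|z|>b'}|\nu_r*g|\le Cb^{-s/2}+C\int_{|z|>b'-b}(g+|g'|+|g''|).$$
The tails are therefore uniformly small, and the convergence holds in $L^1$. $\square$

The next lemma strengthens weak convergence to convergence of densities and their derivatives.

**Lemma 3.** *Assume (14), and fix $t_0>0$. Suppose that $a$ is large, $t=n/a\ge t_0$ and $\tau\in[t/2,2t]$. Then $\mathcal L(U_n\mid T_n=\tau)$ dominates a measure with a density $k_\tau$ and with mass at least $1-Ce^{-t\sqrt a}$. These densities can be chosen so that, if $a\to\infty$, $t\to t_\infty\in[t_0,\infty]$ and $\tau/t\to1$, then*
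$$\|k_\tau-g_\lambda\|_{(2)}\to0,\qquad\lambda=1-e^{-st_\infty}.$$

**Proof.** All probabilities are conditional on $T_n=\tau$, and we use the representation $T_k=\vartheta G_k/a$ above. Divide $\{1,\dots,N\}$ into its three residue classes modulo 3. Let $V_*$ be the least of the three corresponding sums of $(W_j/w)^2$.

If $V_*>0$, Lemma 1 shows that the density $f$ of $U_n$ given $\mathcal G$ is a translate of a convolution of three densities, each with variation at most $2\sqrt2V_*^{-1/2}$. Placing at most one derivative on each factor gives
$$\|f\|_{(3)}\le C(1+V_*^{-3/2}).$$
We claim that, for large $a$,
$$P(V_*<e^{-2y})\le Ce^{-4y},\qquad1\le y\le t\sqrt a.\tag{21}$$

Let $n'=\min(n,\lfloor ay/16\rfloor)$, so that $n'\ge ca\min(t,y)$. Outside an event of probability at most $3e^{-cn'}$, we have $G_n\in[n/2,2n]$ and $G_{n'}\le2n'$. Then $\frac14\le\vartheta\le4$ and $T_{n'}\le y/2$, so
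$$W_j/w\ge\tfrac14qe^{-y/2}\omega_{2j}|D_j|,\qquad2j\le n'.$$
Put $v=qe^{y/2}$. If also $V_*<e^{-2y}$, then in one of the classes a sum of at least $\lfloor n'/6\rfloor$ independent terms $v^2\omega_{2j}^2D_j^2$ is less than 16.

For small $v$, (14) gives
$$2\,\mathrm E\min(1,v^2D_1^2)\ge\mathrm E(1-\cos vD_1)=1-|1-\chi(v)|^2\ge\ell(v).$$
By monotonicity in $v$ and (15), it follows that, for our value of $v$,
$$1-\mathrm Ee^{-v^2\omega_2^2D_1^2}\ge c\,\mathrm E\min(1,v^2D_1^2)\ge c\min(1,\ell(v))\ge c\min(1,e^{sy/4}/a).$$
Markov's inequality now gives
$$P(V_*<e^{-2y})\le C\exp\{-c\min(t,y)\min(a,e^{sy/4})\}.$$
In the range of (21), $a\min(t,y)\ge y\sqrt a$ and $\min(t,y)\ge\min(t_0,1)$. This proves (21).

Define $k_\tau=\mathrm E[f;\,V_*\ge e^{-2t\sqrt a}]$. By (21) it has the required mass, and
$$\|k_\tau\|_{(3)}\le C+C\int_1^{t\sqrt a}e^{3y}P(V_*<e^{-2y})\,\mathrm dy\le C.$$
Let $\phi_b$ be the $N(0,b^2)$ density. The last bound implies $\|k_\tau-k_\tau*\phi_b*\phi_b\|_{(2)}\le Cb$, and the same estimate holds for $g_\lambda$. For fixed $b$, Lemma 2(i) and Scheffé's theorem give $\|(k_\tau-g_\lambda)*\phi_b\|_{(0)}\to0$, and hence $\|(k_\tau-g_\lambda)*\phi_b*\phi_b\|_{(2)}\to0$. Letting $b\downarrow0$ completes the proof. $\square$

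### 4.2. Relative error: $\alpha_0$ attracted to a stable law

Let $\xi=(x-m)/w$, take $Z$ independent of $R_n$, and define
$$d_n^*(x)=\big\|\mathcal L\big(\{1-h(R_n)\}^{1/s}Z+R_n\xi\big)-\mathcal L(Z)\big\|.\tag{22}$$
This involves only a stable density and the single gamma variable $T_n=-\log R_n$. We also put
$$A=\mathrm E\min(1,R_n|\xi|),\qquad B=\mathrm Eh(R_n).$$

**Theorem 2.** *Assume (14).*

*(i) As $a\to\infty$,*
$$\sup_{n\ge1}\ \sup_{x\in\mathbb R}\left|\frac{d_n(x)}{d_n^*(x)}-1\right|\to0.$$

*(ii) There are $c,C,a_0>0$ such that $c(A+B)\le d_n(x)\le C(A+B)$ for all $a\ge a_0$, $n\ge1$ and $x\in\mathbb R$.*

*(iii) Let $x$ depend on $a$ in any way. There is cutoff from $x$ if and only if $|\xi|\to\infty$. In that case $n_\varepsilon(x)\sim a\log|\xi|$ for every $\varepsilon\in(0,1)$.*

**Proof.** For (i) and (ii), take any sequence of triples $(a,n,x)$ with $a\to\infty$. It suffices to find a subsequence along which $d_n/d_n^*\to1$ and $d_n/(A+B)$ is bounded away from $0$ and $\infty$. We may therefore assume that $t=n/a\to t_\infty\in[0,\infty]$ and $\xi\to\xi_\infty\in[-\infty,\infty]$.

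Write $\zeta=R_n\xi$ and $U'=(\Gamma'-m)/w$. By (4), $2d_n(x)=\|\Delta\|_{(0)}$, where
$$\Delta=\mathcal L(U_n+\zeta)-\mathcal L(U_n+R_nU').$$
Let $\Delta^*$ be the difference of the laws in (22). By Chernoff's bound, the event $\Omega=\{|T_n-t|\le a^{-1/4}t\}$ satisfies
$$P(\Omega^c)\le2e^{-t\sqrt a/8}.\tag{23}$$
Lemmas 2 and 3 hold along arbitrary sequences, so their conclusions, when used below, are uniform over the values of $T_n$ allowed by $\Omega$.

*The case $t_\infty<\infty$.* Here $R_n\to e^{-t_\infty}$ and $h(R_n)\to e^{-st_\infty}$ in probability. Thus $A+B$ is bounded away from $0$ and $\infty$, and it is enough to show that $d_n$ and $d_n^*$ have the same positive limit.

If $t_\infty=0$ or $|\xi_\infty|=\infty$, then by Lemma 2(i) the first law in each of $\Delta$ and $\Delta^*$ converges to a point mass or escapes to infinity. The second converges to the continuous law of $Z$. Both distances then tend to 1.

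Otherwise let $\lambda=1-e^{-st_\infty}\in(0,1)$. By Lemma 3 and (23), $\Delta$ is within $o(1)$ in norm of $g_\lambda*\{\mathcal L(\zeta)-\mathcal L(R_nU')\}$. Convolution with a fixed density turns weak convergence into convergence in $L^1$, and $g_\lambda*\mathcal L(e^{-t_\infty}Z)=g$. Hence
$$\lim d_n(x)=\lim d_n^*(x)=\big\|\mathcal L\big((1-e^{-st_\infty})^{1/s}Z+e^{-t_\infty}\xi_\infty\big)-\mathcal L(Z)\big\|.\tag{24}$$
This limit is positive, because the two characteristic functions have different moduli.

*The case $t_\infty=\infty$.* The bounds on $h$ give, for large $a$,
$$ce^{-3t}\le B\le Ce^{-st/3}.\tag{25}$$
Thus both $P(\Omega^c)$ and the mass omitted in Lemma 3 are $o(B)$. Conditioning on $T_n$, we obtain
$$\Delta=\mathrm E\big[k_{T_n}*(\delta_\zeta-\delta_0)-h(R_n)\,k_{T_n}*\nu_{R_n};\ \Omega\big]+o(B),$$
with errors measured in $\|\cdot\|_{(0)}$. On $\Omega$ we have $R_n\to0$ and $\|k_{T_n}-g\|_{(2)}\to0$, uniformly. Also
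$$\|k*(\delta_\zeta-\delta_0)\|_{(0)}\le2\min(1,|\zeta|)\|k\|_{(1)}$$
for any $k$. These facts and Lemma 2(ii) give the first relation in
$$\Delta=\Theta+o(A+B),\qquad\Delta^*=\Theta+o(A+B),\qquad\Theta:=\mathrm E[g*(\delta_\zeta-\delta_0)]-B\dot g.\tag{26}$$
The second follows in the same way from (18) and the identity
$$\Delta^*=\mathrm E\big[g_{1-h(R_n)}*(\delta_\zeta-\delta_0)+g_{1-h(R_n)}-g\big].$$

Clearly $\|\Theta\|_{(0)}\le C(A+B)$. It remains to exclude cancellation between the two terms of $\Theta$. Suppose that $\|\Theta\|_{(0)}=o(A+B)$ along a subsequence. Taking Fourier transforms and dividing by $e^{-\psi}$, we get
$$\sup_{0\le u\le1}\big|\mathrm E(1-e^{iu\zeta})-B\psi(u)\big|=o(A+B).\tag{27}$$
The real part of $\int_0^1(1-e^{iu\zeta})\,\mathrm du$ is $1-(\sin\zeta)/\zeta$, and its imaginary part is $-(1-\cos\zeta)/\zeta$. Each has a non-random sign, because $\zeta$ does. Their absolute values add up to at least $c\min(1,|\zeta|)$. Integrating in (27) therefore shows that $A=O(B)$.

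On the other hand, for large $a$,
$$A\ge\tfrac12\min\{1,|\xi|e^{-t(1+a^{-1/4})}\}.$$
Together with (25), this shows that on $\Omega$
$$|\zeta|\le|\xi|e^{-t(1-a^{-1/4})}\le C\exp(-st/3+2ta^{-1/4})\to0.$$
Consequently $\mathrm E(1-\cos\zeta)\le o(1)A+2P(\Omega^c)=o(B)$. The real part of (27) at $u=1$ now reads $B=o(B)$, which is impossible. So $\|\Theta\|_{(0)}/(A+B)$ is bounded away from zero, and (26) completes the proof of (i) and (ii).

(iii) Suppose that $|\xi|\to\infty$, and let $n=\lfloor(1\pm\eta)a\log|\xi|\rfloor$ with $0<\eta<1$. In probability, $h(R_n)\to0$, while $|\zeta|$ tends to $0$ for the upper sign and to $\infty$ for the lower. Thus $d_n^*(x)$ tends to 0 and to 1 respectively, and by (i) so does $d_n(x)$.

If $|\xi|\not\to\infty$, pass to a subsequence with $\xi\to\xi_\infty\in\mathbb R$. The right-hand side of (24) is continuous in $t_\infty\in(0,\infty)$, with limits 1 and 0 at the endpoints. It therefore lies in $(\frac14,\frac34)$ at two points $t_1<t_2$. Along the subsequence, $\liminf n_{1/4}(x)/n_{3/4}(x)\ge t_2/t_1>1$, so there is no cutoff. $\square$

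For fixed $\alpha_0$ and fixed $x\ne m$, part (iii) gives cutoff at $(1-1/s)a\log a$ when $1<s\le2$. When $s<1$ there is no cutoff from a fixed point, and (24) shows that the mixing time has order $a$.

### 4.3. The Gaussian profile: $\alpha_0$ with finite variance

When the variance is finite, the mixture over $R_n$ can be removed for a wide range of initial values.

**Theorem 3.** *Let $\alpha_0$ have mean $m$ and variance $\sigma^2\in(0,\infty)$. It may vary with $a$, provided that the variables $(X_1-m)^2/\sigma^2$ are uniformly integrable. Put $\theta=\sqrt a\,|x-m|/\sigma$, fix $\varepsilon\in(0,1)$, and let $a\to\infty$.*

*(i) Suppose that $\theta\to\infty$ and $\log\theta=o(a)$, as happens for fixed $\alpha_0$ and fixed $x\ne m$. Then, uniformly in $n\ge1$,*
$$d_n(x)=(1+o(1))\{2\Phi(\theta\rho^n/2)-1\}.\tag{28}$$
*In particular,*
$$n_\varepsilon(x)=a\log\frac{\theta}{2\Phi^{-1}((1+\varepsilon)/2)}+o(a).$$

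*(ii) From $x=m$ there is no cutoff, and $n_\varepsilon(m)/a$ converges to the solution $t$ of $\|N(0,1-e^{-2t})-N(0,1)\|=\varepsilon$. There are $c,C>0$ such that, for all large $a$ and all $n\ge1$,*
$$c\Big(\frac a{a+2}\Big)^n\le d_n(m)\le C\Big(\frac a{a+2}\Big)^n.$$

**Proof.** After an affine change of variable, $m=0$ and $\sigma=1$. Uniform integrability gives (14) uniformly, with $\ell(v)=v^2/2$ and $\beta=0$. Then $h(r)=r^2$, $w=(2a)^{-1/2}$ and $Z\sim N(0,2)$. Hence $d_n^*(x)$ is the distance between $N(0,1)$ and the mixture of the laws $N(R_n\theta,1-R_n^2)$. Part (ii) follows from (24) and Theorem 2(ii)–(iii).

For (i), we may assume that $\mu:=\theta\rho^n\to\mu_\infty\in[0,\infty]$. If $\mu_\infty>0$, then $n=o(a^2)$, so $R_n/\rho^n\to1$ in probability. If in addition $\mu_\infty<\infty$, then $R_n\to0$ in probability. Thus $d_n^*(x)\to2\Phi(\mu_\infty/2)-1$, whether $\mu_\infty$ is finite or not.

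Suppose that $\mu_\infty=0$, and let $\phi=\Phi'$. For $\theta\ge1$, the density of $N(r\theta,1-r^2)$ differs from $\phi-r\theta\phi'$ by at most $Cr^2\theta^2$ in $L^1$. Hence
$$d_n^*(x)=\frac\mu{\sqrt{2\pi}}+O(\theta^2\mathrm ER_n^2),\qquad\frac{\theta^2\mathrm ER_n^2}\mu=\theta\Big(\frac{a+1}{a+2}\Big)^n.$$
The last ratio is at most $e\mu$ if $n\le a^2$, and at most $\theta e^{-a^2/(a+2)}$ otherwise. It therefore tends to zero. Since $2\Phi(\mu/2)-1\sim\mu/\sqrt{2\pi}$, Theorem 2(i) gives (28). The formula for $n_\varepsilon(x)$ follows, because $1/\log(1/\rho)=a+O(1)$ and $\log\theta=o(a)$. $\square$

## 5. Applications

The first two examples are taken from Guglielmi and Tweedie (2001). They show that the constants in (7) are usable at moderate $a$. They are not intended as a numerical comparison with one-shot coupling.

**Example 1.** Let $\alpha=50\,U(0,1)$ and $x\in[0,1]$, so that $\mathrm E|x-\Gamma_\alpha|\le\frac12$. With $\delta=0.45$ we have $\kappa=0.3025$, and (7) gives
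$$d_n(x)\le(0.6975)^{\lfloor n/2\rfloor-12}+77\,(50/51)^n,\qquad n\ge24.$$
An error below $0.01$ is guaranteed for $n\ge452$, against about $0.62\times10^{15}$ steps from the drift and minorization bounds. For $x=0$, the main term of (28) reaches $0.01$ near $n=313$. This last figure is an asymptotic approximation and not a bound.

**Example 2.** Let $\alpha=10\,N(0,1)$ and $x=0$. Here $\mathrm E|\Gamma_\alpha|\le(\mathrm E\Gamma_\alpha^2)^{1/2}=11^{-1/2}$. With $\delta=0.8$ we have $\kappa\approx0.5716$, and
$$d_n(0)\le(0.43)^{\lfloor n/2\rfloor-2}+10.6\,(10/11)^n,\qquad n\ge4.$$
This is below $0.01$ for $n\ge74$. The drift and minorization bounds require $1\,012\,555$ steps.

**Example 3.** Consider the posterior parameter $\alpha=\alpha'+\sum_{i=1}^k\delta_{x_i}$, where $\alpha'$ has a finite second moment and the $x_i$ are independent draws from a law with finite, positive variance. Almost surely, $\alpha_0$ converges weakly to that law, together with its second moment, so Theorem 3 applies as $k\to\infty$.

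From any fixed point other than the population mean, the chain needs $\frac12k\log k+O(k)$ steps. From the posterior expectation $m$ it needs a number of order $k$. Starting at $m$ therefore saves a factor of order $\log k$.

**Example 4.** Finite expectation does not imply cutoff. Let $a_j=\exp(j!)$, $j\ge1$. Let $\alpha_0$ divide the mass $1/(a_j\log a_j)$ equally between $\pm a_j^{3/4}$, and put the remaining mass at zero. Then $m=0$ and $\mathrm E|X_1|^{4/3}=\sum1/j!<\infty$.

Take $a=a_k$ and $t=b\log a$, where $\frac14<b<\frac12$. The atoms with $j=k$ contribute to $\Lambda_a(t)$ the amount
$$\frac{\log(1+a^{2b-1/2})}{2\log a}\to b-\frac14.$$
Those with $j<k$ contribute at most $a^{2b-1+3/(2k)}$, and those with $j>k$ at most $a^{1/2}\sum_{j>k}a_j^{-1/4}$. Both bounds tend to zero. Along this sequence, therefore, $t_a(\lambda)/\log a\to\frac14+\lambda$ for $0<\lambda<\frac14$. By Theorem 1(iv), there is no cutoff from any fixed $x\ne0$.

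## 6. Conclusions

Under the finite expectation hypothesis of Guglielmi and Tweedie (2001), the function $\Lambda_a$ governs the convergence for large $a$ from every fixed point other than the mean. The superlinear growth that they observed always occurs, but it never exceeds $\frac12a\log a+O(a)$.

Under (14), the distance has two components. The term $A$ measures the memory of the initial value, relative to the spread of $\mathcal M_\alpha$, and is responsible for cutoff. The term $B$ measures the part of that spread which the first $n$ steps have not yet produced. Starting at $m$ removes $A$, and a number of steps proportional to $a$ then suffices.

Some questions remain. We give no rate for the relative error in Theorem 2, so guarantees at a given $a$ should be taken from (6) or (7). When (14) fails, our lower bounds cover neither a chain started at the mean nor a parameter with infinite expectation. The latter case includes laws such as the half-Cauchy, which are attracted to a skewed stable law of index one.
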